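# STRATIFIED AND INDEPENDENT DESIGNS IN EDGE ESTIMATION: THRESHOLDS FOR ASYMPTOTIC EQUIVALENCE

Claude

*Autonomous unpublished manuscript*

An edge of smoothness $\gamma$ in an $N$-dimensional image can be estimated at the same rate from one random point per pixel (the stratified design) and from i.i.d. uniform points (the independent design). We find how far this agreement extends. For boundary fragments with known grey level distributions we show that, asymptotically and in the sense of Le Cam,

1) the independent design can reproduce the stratified one if and only if $\gamma>1+N/2$,
2) under Gaussian noise the reverse is possible if and only if $\gamma>\max\{1+N/2,\ (N^2+1)/(N+1)\}$, and
3) under noise with bounded log-likelihood ratio the reverse is possible if $\gamma>N$ and impossible if $\gamma<N$.

Strictly below each threshold the deficiency tends to 1, its largest possible value.

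*Key words and phrases:* Asymptotic equivalence, boundary fragment, deficiency, jittered design, Poisson process.

**1. Introduction.** Two random designs are standard in edge estimation. In the first, each pixel contains one uniformly distributed point. In the second, the points are i.i.d. over the whole image. Tsybakov (1994) treats them side by side, as his assumptions (2.1) and (2.2). For edges of smoothness $\gamma$ he obtains under both the optimal rate $n^{-\gamma/(\gamma+N-1)}$ in the measure of symmetric difference. See also Korostelev and Tsybakov (1993) and, for Bayesian procedures, Li and Ghosal (2017). The strongest form of this agreement would be *asymptotic equivalence*: every risk function available under one design, for any bounded loss, is asymptotically available under the other.

For smooth regression functions, fixed and random designs have been compared in this sense by Brown and Low (1996), Brown, Cai, Low and Zhang (2002) and Reiß (2008). Brown and Zhang (1998) showed that equivalence with white noise fails at the critical smoothness. The closest result for boundaries is due to Meister and Reiß (2013). They proved that univariate regression with errors whose density jumps at its endpoints is equivalent to a Poisson boundary model when the smoothness exceeds 2. We know of no such result, positive or negative, for the two image designs.

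In this paper we find the smoothness at which each design becomes able to reproduce the other. The thresholds for boundary fragments, with known grey level distributions, are as follows.

| Direction | Noise | Threshold | $N=2$ | $N=3$ | $N=4$ |
|---|---|---|---|---|---|
| independent to stratified | arbitrary | $1+N/2$ | 2 | 5/2 | 3 |
| stratified to independent | Gaussian | $\max\{1+\frac N2,\frac{N^2+1}{N+1}\}$ | 2 | 5/2 | 17/5 |
| stratified to independent | bounded log-likelihood ratio | $N$ | 2 | 3 | 4 |

Two features are unexpected. The threshold depends on the noise law, although the rate of convergence does not. Also, between the thresholds for the two directions, the independent design is asymptotically at least as good for every bounded decision problem and strictly better for some. In that range stratification can only lose information.

We borrow localization by sample splitting from Nussbaum (1996), who used it for densities; Meister and Reiß (2013) used it for boundaries. For Poissonization in general see Low and Zhou (2007). The lower bounds follow Brown and Zhang (1998) in combining many independent small Bayes problems. The new ingredients are the pair replacement rules of Section 5 and the decision problems of Section 6 that match them.

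**2. Statistical Models.** Let $N\ge2$, $d=N-1$ and $n=m^N$, where $m\to\infty$ is an integer. Write points of $[0,1]^N$ as $x=(z,x_N)$ with $z\in[0,1]^d$. The unknown object is the boundary fragment

$$G_g=\{x\in[0,1]^N: x_N\le g(z)\}.$$

Each design point $X_i$ is observed with a real label $Y_i$. Given the design, the labels are independent, with law $P_1$ if $X_i\in G_g$ and law $P_0$ otherwise. The laws $P_0\ne P_1$ are fixed and known. This is the setting of Model 4 of Tsybakov (1994), and it includes his Model 1 with a known constant jump and i.i.d. noise of known law. We consider three designs.

*Model $\mathcal S_n$. (Stratified design)* The cube is divided into $n$ pixels of side $1/m$. Each pixel independently contains one uniform point.

*Model $\mathcal U_n$. (Independent design)* There are $n$ i.i.d. uniform points in the cube.

*Model $\mathcal P_n$. (Poisson design)* The points form a Poisson process of intensity $n$ in the cube. This model is auxiliary.

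Let $\|P-Q\|=\sup_A|P(A)-Q(A)|$. For experiments $\mathcal E,\mathcal F$ indexed by $g$, the deficiency (Le Cam (1986)) is

$$\delta(\mathcal E,\mathcal F)=\inf_T\sup_g\|P_g^{\mathcal E}T-P_g^{\mathcal F}\|\in[0,1],$$

where $T$ runs over Markov kernels not depending on $g$. It is small when the data of $\mathcal E$ can be transformed into those of $\mathcal F$. Asymptotic equivalence means that both deficiencies tend to 0.

We also use $H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$. It is subadditive over products, it is at most the $\chi^2$ divergence, and $\|P-Q\|\le H(P,Q)$.

**3. Assumptions on the Edge and on the Noise.** Fix $\gamma,L>0$ and $0<h_0<1/2$, and let $|\cdot|$ be the maximum norm. The parameter set $\Sigma$ consists of the functions $g:[0,1]^d\to[h_0,1-h_0]$ with continuous derivatives of all orders less than $\gamma$ such that

$$|g(z')-g_z(z')|\le L|z'-z|^\gamma\quad\text{for all }z,z'.$$

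Here $g_z$ is the Taylor polynomial at $z$ formed from these derivatives.

When $P_0$ and $P_1$ are mutually absolutely continuous, put $\lambda=dP_1/dP_0$. Two types of noise will be singled out.

(3.1) $P_0$ and $P_1$ are normal, with a common positive variance and different means.

(3.2) $\log\lambda$ is bounded.

Condition (3.2) holds for additive Laplace, logistic or Student noise. It also holds for binary images whose labels are flipped with a probability in $(0,1/2)$.

For $\gamma>1$ define

$$q=\lfloor m\,n^{-1/(\gamma+d)}\rfloor,\qquad \theta=1/q,\qquad h=q/m,\qquad K=\lfloor1/h\rfloor^d .$$

Thus $h$ is the usual bandwidth, $nh^{\gamma+d}\to1$, and $\theta\to0$ is the pixel side in units of $h$. For $\kappa>0$,

$$K\theta^\kappa\asymp n^{\{Nd-\kappa(\gamma-1)\}/\{N(\gamma+d)\}}. \tag{3.3}$$

The exponent changes sign at $\gamma=1+Nd/\kappa$. For $\kappa=2d$, $d+2$ and $d+1$ this value is, respectively,

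$$\gamma_1=1+\frac N2,\qquad \gamma_2=\frac{N^2+1}{N+1},\qquad N .$$

Below, $n$ is sufficiently large, and $c,C$ are positive constants that depend neither on $n$ nor on the edge.

**4. Transformation of the Independent Design.** In this section and the next, $\gamma>1$. A *column* is a stack of $m$ pixels with a common base. Let $D_1$ and $D_2$ be the unions of the columns whose first index is odd and even, respectively. Put

$$\rho=\log^2n,\qquad w=\rho/(nh^d)\sim\rho h^\gamma .$$

For $g,g'\in\Sigma$ we have

$$\|\nabla(g-g')\|_\infty\le C\|g-g'\|_\infty^{1-1/\gamma}. \tag{4.1}$$

Indeed, let $D=\|g-g'\|_\infty$. The polynomial $g_z-g'_z$ is bounded by $CD$ on a cube of side $D^{1/\gamma}$ containing $z$. Equivalence of norms on polynomials then bounds its gradient at $z$.

LEMMA 1. *Suppose that we observe either the part of $\mathcal S_n$ or $\mathcal P_n$ in one $D_i$, or an independent or Poisson design of mean size at least $n/3$. There is an estimator $\hat g$, taking finitely many values in $\Sigma$, such that $\sup_gP(\|\hat g-g\|_\infty>w)\to0$.*

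*Proof.* Choose a set $A$ with $P_1(A)>P_0(A)$, and put $Z_i=1_A(Y_i)-(P_0(A)+P_1(A))/2$. Consider the subsets of $[0,1]^N$ of the form

$$S=\{x:z\in Q,\ |x_N-f(z)|\le w/10\}.$$

Here $Q$ is a cube made of $q^d$ column bases, and $f$ is a polynomial of degree less than $\gamma$ with coefficients in $n^{-1}\mathbb Z\cap[-n,n]$. There are at most $n^C$ such sets. Each contains on average at least $c\rho$ design points.

Call $g'\in\Sigma$ compatible if $\sum_{X_i\in S}Z_i$ is positive for every $S\subset G_{g'}$ and negative for every $S$ disjoint from $G_{g'}$. By Chernoff's bound, the true $g$ is compatible with probability at least $1-n^Ce^{-c\rho}$. For each pattern of signs, let $\hat g$ be a compatible function if one exists, and a fixed element of $\Sigma$ otherwise.

Suppose that $\|g-\hat g\|_\infty>w$. By (4.1) and $hw^{-1/\gamma}\to0$, we have $|g-\hat g|>w/2$ on some $Q$. Rounding a Taylor polynomial of $(g+\hat g)/2$ gives a set $S$ strictly between the two graphs. Hence $g$ and $\hat g$ cannot both be compatible. ∎

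*Localization.* Suppose that $\mathcal E=\mathcal E^1\otimes\mathcal E^2$ and $\mathcal F=\mathcal F^1\otimes\mathcal F^2$, and that Lemma 1 applies to each factor. To prove $\delta(\mathcal E,\mathcal F)\to0$, it suffices to transform $\mathcal E^i$ into $\mathcal F^i$ with uniformly vanishing error when a function $g_0\in\Sigma$ with $\|g-g_0\|_\infty\le w$ is given. Indeed, we first estimate $g$ from $\mathcal E^1$ and transform $\mathcal E^2$. We then estimate $g$ from the resulting $\mathcal F^2$ and transform $\mathcal E^1$.

When $g_0$ is given, only the observations in the *band* $|x_N-g_0(z)|\le w$ have to be transformed. In each model, the conditional law of the others does not depend on $g$, so they can be regenerated.

LEMMA 2. *For $\gamma>1$, the models $\mathcal U_n$ and $\mathcal P_n$ are asymptotically equivalent.*

*Proof.* Split each into independent parts of mean sizes $n_1=\lfloor n/2\rfloor$ and $n_2=n-n_1$, and localize. The numbers of points in the band are binomial$(n_i,2w)$ and Poisson$(2n_iw)$. The distance between these laws is at most $2w$ (Barbour and Hall (1984)). Given their number, the observations in the band have the same law in both models. ∎

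We may therefore replace $\mathcal U_n$ by $\mathcal P_n$. To compare $\mathcal P_n$ with $\mathcal S_n$, we split both along $D_1,D_2$ and localize.

In the band, replace $z$ by $z/h$ and $x_N$ by $t=(x_N-g_0)/w\in[-1,1]$. The Poisson intensity becomes $\rho\,dz\,dt$. Each column has side $\theta$ and contains on average $p=2\rho\theta^d$ points of the band. The edge becomes a graph $t=u(z)$, and (4.1) gives

$$|u(z)-u(z')|\le|z-z'|. \tag{4.2}$$

THEOREM 1. *For any $P_0\neq P_1$, if $\gamma>\gamma_1$, then $\delta(\mathcal U_n,\mathcal S_n)\to0$.*

*Proof.* Start from the Poisson points in the band, and empty every pixel that contains more than one. Let $p_i\le p$ be the mean number of band points in pixel $i$. After the deletion, this pixel contains one point with probability $p_ie^{-p_i}$. Under $\mathcal S_n$ the probability is $p_i$. The conditional law of the labelled point is the same in both cases. The total squared Hellinger distance is therefore at most

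$$C\sum_ip_i^3\le C\rho^3K\theta^{2d}, \tag{4.3}$$

which tends to 0 by (3.3). ∎

**5. Transformation of the Stratified Design.** Call two points of the band *twins* if they lie in the same column. In the reverse direction the missing twins have to be created, together with labels whose law depends on the unknown edge.

THEOREM 2. *We have $\delta(\mathcal S_n,\mathcal U_n)\to0$ in each of the following cases:*

*(i) (3.1) holds and $\gamma>\max(\gamma_1,\gamma_2)$;*

*(ii) (3.2) holds and $\gamma>N$.*

The proof occupies the rest of this section. We work in the band over one $D_i$.

First empty every column that contains more than one band point. For a given column, the density of a one-point outcome, relative to the intensity measure of the labelled Poisson process, now lies in $[1-p,1]$. For the Poisson process conditioned to have no twins it is $1/(1+p)$. The probabilities of an empty column differ by at most $p^2$. Thus the $\chi^2$ divergence is at most $Cp^3$ per column, and the total is bounded as in (4.3). Since $\gamma>\gamma_1$ in both cases, *we may assume that we observe the Poisson process conditioned to have no twins.*

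*Blocks.* Fix a large integer $J$, and put $b=\lceil\theta^{-1/J}\rceil$ and $\ell_j=(2b)^j\theta$ for $0\le j\le J$. Constants may now depend on $J$, and $1\le\ell_J\le C$. We write $a\preceq a'$ if $a\le b^{C_N}a'$ for all large $n$, where $C_N$ depends only on $N$. Such a factor absorbs constants and powers of $\rho$. It is an arbitrarily small power of $n$ when $J$ is large.

In each horizontal coordinate, group the $m$ indices into consecutive runs of between $b$ and $2b$ members. Group these runs in the same way, and continue for $J$ levels. Products of runs of level $j$, intersected with $D_i$, will be called *$j$-blocks*. A $j$-block has horizontal diameter at most $\ell_j$, and its number of columns is of order $b^{jd}$.

There are $O(K)$ blocks of level $J$, and their data are independent. We fix one of them.

Let $k_0(z_1,z_2)$ be the indicator that $z_1,z_2$ belong to the same column. For $j\ge1$, put $k_j(z_1,z_2)=1/(M-1)$ if they belong to different columns of one $j$-block with $M$ columns, and put $k_j=0$ otherwise. For $0\le j\le J$,

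$$\int k_j\,dz_2=\theta^d,\qquad k_j\le Cb^{-jd},\qquad \iint k_j^2\,dz_1dz_2\le C\theta^{2d}\ell_j^{-d}. \tag{5.1}$$

*Replacement rules.* A *pair* is $\xi=(z_1,t_1,y_1;z_2,t_2,y_2)$ with $t_1<t_2$. On pairs define

$$\nu_0(d\xi)=\prod_{i=1}^2\rho\,dz_i\,dt_i\,P_0(dy_i),\qquad \lambda_u(\xi)=\lambda(y_1)^{I_1}\lambda(y_2)^{I_2},\qquad \nu=\lambda_u\nu_0,$$

where $I_i=1\{t_i\le u(z_i)\}$. Let $\Pi$ be the law of the labelled Poisson configuration $\omega$ in the block. For a function $f$ of pairs, write $\bar f(\omega)=\sum_{\xi\subset\omega}f(\xi)$. The Mecke formula (Last and Penrose (2018), Chapter 4) states that, for $F\ge0$,

$$E_\Pi\sum_{\xi\subset\omega}F(\xi,\omega\setminus\xi)=\int E_\Pi F(\xi,\omega)\,\nu(d\xi). \tag{5.2}$$

The letter $\Phi$ denotes any function of the form $C\exp\{C|\log\lambda(y_1)|+C|\log\lambda(y_2)|\}$. Under (3.1) or (3.2), each of its moments is bounded uniformly in the positions of the two points.

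A *rule* is a finite nonnegative kernel $R(\zeta,d\xi)$ from pairs to pairs that does not depend on $u$. Its *consumption* $r(\zeta)$ is the total mass of $R(\zeta,\cdot)$. Its *production* $s$ is the density of $\int\nu(d\zeta)R(\zeta,\cdot)$ with respect to $\nu$; this density will exist for all our rules. Consumptions and productions add when rules are added. The next lemma shows that we should aim at $s-r=k_0$.

LEMMA 3. *Suppose that $r$ vanishes on twins, $r\le\Phi/b$, and $\int r\,d\nu\preceq\theta^d$. Then a Markov kernel not depending on $u$ transforms $\Pi(\cdot\mid\text{no twins})$ into a law $Q$ with*

$$H^2(Q,\Pi)\preceq\theta^{2d}+\int(s-r-k_0)^2\,d\nu .$$

*Proof.* Define a kernel $T$ as follows. If $\bar r(\omega)\le1$, select at most one pair, choosing $\zeta\subset\omega$ with probability $r(\zeta)$. Replace it by a pair drawn from $R(\zeta,\cdot)/r(\zeta)$. If $\bar r(\omega)>1$, do nothing.

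On $\{\bar r\le1\}$ we have $T=\mathrm{Id}+\mathcal L$, where

$$\mathcal L(\omega,\cdot)=\sum_{\zeta\subset\omega}\int R(\zeta,d\xi)\,(\delta_{(\omega\setminus\zeta)\cup\xi}-\delta_\omega).$$

This signed measure has total absolute mass at most $2\bar r(\omega)$. By (5.2), the measure $\Pi\mathcal L$ has density $\bar s-\bar r$ with respect to $\Pi$.

Let $A=\{\bar k_0=0\}$, and take all expectations under $\Pi$. Two distinct pairs are either disjoint or share one point. Since $rk_0=0$, formula (5.2) gives

$$E\,\bar r1_{A^c}\le E\,\bar r\bar k_0\le\Big(\int k_0\,d\nu+2p\Big)\int r\,d\nu\preceq\theta^{2d}.$$

In the same way, $E(\bar k_0-1_{A^c})\le E\,\bar k_0(\bar k_0-1)\preceq\theta^{2d}$. Moreover, for a sufficiently large fixed $k$,

$$E\,\bar r1\{\bar r>1\}\le E\,\bar r^{\,k}\le C_k(\rho^2/b)^k\le\theta^{2d}.$$

Put $e=s-r-k_0$. These three bounds show that $(1_A\Pi)T$ has density $f=1+\bar e+e'$, where $E|e'|\preceq\theta^{2d}$. Now

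$$(\sqrt f-1)^2\le\min(|f-1|,|f-1|^2)\le4\bar e^{\,2}+2|e'|.$$

The Cauchy–Schwarz inequality and (5.2) give $E\bar e^{\,2}\le C\rho^2\int e^2d\nu$. Finally, dividing $f$ by $\Pi(A)$ changes $\sqrt f$ in $L^2(\Pi)$ by at most $\Pi(A^c)\preceq\theta^d$. ∎

*Sliding.* Let $1\le j\le J$, and let $F=F(t_1,t_2,y_1,y_2)$ satisfy $0\le F\le\Phi$. The rule $R_j[F]$ has consumption $k_jF$. It keeps the heights and labels of the pair, and redraws $(z_1,z_2)$ in the same $j$-block with density proportional to $k_{j-1}$.

By (5.1), $k_j$ and $k_{j-1}$ have the same integral over this block. Hence the production is $k_{j-1}F\tilde\lambda_u/\lambda_u$, where $\tilde\lambda_u$ is an average of $\lambda_u$ over horizontal positions in the block. By (4.2), $\tilde\lambda_u=\lambda_u$ unless $|t_i-u(z_i)|\le\ell_j$ for some $i$. The production therefore equals $k_{j-1}F+e_j$, where

$$|e_j|\le k_{j-1}\Phi\,1\{F>0\}\,1\{\min_i|t_i-u(z_i)|\le\ell_j\}.$$

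For fixed $z_1,z_2$, the last condition confines $(t_1,t_2)$ to a set of area at most $C\ell_j$. If also $t_2-t_1<3\ell_j$, the area is at most $C\ell_j^2$. Together with (5.1), this yields

$$\int e_j^2\,d\nu\preceq\theta^{2d}\ell_j^{1-d}, \tag{5.3}$$

$$\int e_j^2\,d\nu\preceq\theta^{2d}\ell_j^{2-d}\quad\text{if }F=0\text{ for }t_2-t_1\ge3\ell_j. \tag{5.4}$$

*Proof of Theorem 2(ii).* The rule $\sum_{j=1}^JR_j[1]$ satisfies the assumptions of Lemma 3, by (5.1). The sum telescopes, so that $s-r-k_0=-k_J+\sum_je_j$. Since $\ell_j\ge\theta$, formulas (5.1) and (5.3) give $H^2\preceq\theta^{d+1}$ in each $J$-block. The total is $\preceq K\theta^{d+1}$. By (3.3), it tends to 0 when $\gamma>N$ and $J$ is large enough. ∎

Under Gaussian noise, twins with a large enough difference in height can be produced with no error. We do this by writing their likelihood as a mixture of likelihoods of other pairs, in the spirit of Blackwell (1953).

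LEMMA 4. *Assume (3.1). For $1\le j<J$ let $\chi_j=1\{3\ell_j\le t_2-t_1<3\ell_{j+1}\}$. There is a rule $R_j^*$ with production exactly $k_0\chi_j$ and consumption $k_jF_j$, where $F_j$ depends only on heights and labels, and*

$$0\le F_j\le\Phi\,1\{t_2-t_1<3\ell_{j+1}\}.$$

*Proof.* Let $\xi$ be a pair with $k_0\chi_j=1$, and write $x_i=(z_i,t_i)$ and $\lambda_i=\lambda(y_i)$. Draw $z_3$ uniformly from the other columns of its $j$-block. Draw $t_3$ uniformly from the middle third of $(t_1,t_2)$. By (4.2),

$$I_1\ge I_3\ge I_2$$

for every admissible $u$. Put $\sigma=\frac12\min(1,\lambda_1)$ and $\tau=\frac12\lambda_1\min(1,\lambda_2)$, and define

$$a_1=\frac{\lambda_1-\sigma}{1-\sigma},\quad a_2=\frac{\tau}{\lambda_1-\sigma},\quad a_3=\frac{\lambda_1-\tau}{\sigma},\quad a_4=\frac{\lambda_1\lambda_2-\tau}{\lambda_1-\tau}.$$

Checking the four possible values of $(I_1,I_3,I_2)$ gives

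$$\lambda_1^{I_1}\lambda_2^{I_2}=(1-\sigma)\,a_1^{I_1}a_2^{I_3}+\sigma\,a_3^{I_3}a_4^{I_2}. \tag{5.5}$$

Let $U,U'$ be independent and uniform on $[1/2,3/2]$. Define a random pair $\zeta$ as follows.

- With probability $1-\sigma$, it has positions $x_1,x_3$ and labels with likelihood ratios $a_1U,\ a_2U'$.
- With probability $\sigma$, it has positions $x_3,x_2$ and labels with likelihood ratios $a_3U,\ a_4U'$.

Such labels exist and are unique, since $\log\lambda$ is a nonconstant affine function. By (5.5),

$$E(\lambda_u(\zeta)\mid\xi)=\lambda_u(\xi). \tag{5.6}$$

Let $\Gamma(d\zeta,d\xi)$ be the joint measure obtained by giving $\xi$ the measure $k_0\chi_j\nu_0$. It does not depend on $u$. Its $\zeta$-marginal is a sum of two terms, one for each case above. Each term is a product of a horizontal, a vertical and a label factor.

The horizontal factor is $k_j$. The vertical factor, at a height difference $D$, is at most $\int_{3D/2}^{3D}3\,dv/v=3\log2$, and it vanishes for $D\ge3\ell_{j+1}$.

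For the label factor, note that $a_1,a_2,a_3,a_4$ are within a factor 2 of $\lambda_1,\ \min(1,\lambda_2),\ \max(1,\lambda_1),\ \lambda_2$, respectively. Thus the labels $y',y''$ of $\zeta$ satisfy $|y'|\le|y_1|+C$ and $|y''|\le|y_2|+C$. Their conditional Lebesgue density is bounded by $C$. After integration over $y_1,y_2$, their Lebesgue density is at most

$$C\,P_0(|Y|\ge|y'|-C)\,P_0(|Y|\ge|y''|-C).$$

By the Gaussian tail bound, their density with respect to $P_0\otimes P_0$ is at most $\Phi$.

The marginal is therefore $k_jF_j\nu_0$, with $F_j$ as stated. Define the rule by the disintegration $\Gamma=\nu_0(d\zeta)R_j^*(\zeta,d\xi)$. By (5.6), the $\xi$-marginal of $\lambda_u(\zeta)\Gamma$ is $k_0\chi_j\nu$. This is the required production. ∎

*Proof of Theorem 2(i).* Put $F_0=1\{t_2-t_1<3\ell_1\}$, so that $F_0+\sum_{j=1}^{J-1}\chi_j=1$. Use the rule

$$\sum_{j=1}^{J-1}R_j^*+\sum_{j=0}^{J-1}\ \sum_{i=j+1}^JR_i[F_j].$$

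It satisfies the assumptions of Lemma 3. The inner sums telescope, and $s-r-k_0$ equals $-k_J\sum_jF_j$ plus the sliding errors. Each of these errors satisfies (5.4), because $i\ge j+1$.

Since $\theta\le\ell_i\le C$, we obtain $H^2\preceq\theta^{2d}+\theta^{d+2}$ in each $J$-block. By (3.3), the sum over the $O(K)$ blocks tends to 0 when $\gamma>\max(\gamma_1,\gamma_2)$ and $J$ is large enough. ∎

**6. Optimality of the Thresholds.** None of the three thresholds can be lowered.

THEOREM 3. *Let $\gamma,L>0$ be arbitrary.*

*(i) For any $P_0\ne P_1$, the deficiency $\delta(\mathcal U_n,\mathcal S_n)$ tends to 1 if $\gamma<\gamma_1$. Its lower limit is positive if $\gamma=\gamma_1$.*

*(ii) Under (3.1), the deficiency $\delta(\mathcal S_n,\mathcal U_n)$ tends to 1 if $\gamma<\max(\gamma_1,\gamma_2)$. Its lower limit is positive if $\gamma=\max(\gamma_1,\gamma_2)$.*

*(iii) Under (3.2), the deficiency $\delta(\mathcal S_n,\mathcal U_n)$ tends to 1 if $\gamma<N$.*

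We first describe the construction common to the three parts. Let $\gamma>1$ and $0<\mu\le1$. Let $c_0$ be the central height of a pixel layer nearest to $1/2$, and put $w_0=\mu/(2nh^d)$. The slab $|x_N-c_0|\le w_0$ lies inside this layer. Choose in it $K$ disjoint *cells*, each based on a cube of $q^d$ column bases.

In a cell use the coordinates $z\in[-1/2,1/2]^d$ and $t=(x_N-c_0)/w_0\in[-1,1]$. A cell contains on average $\mu$ points, and each of its $q^d$ pixels contributes $p=\mu\theta^d$ to this mean. Call a pixel *central* if its base lies in $[-1/4,1/4]^d$. The proportion of central pixels is bounded away from zero.

Fix a smooth function $\phi$ with compact support in $(-1/2,1/2)^d$, such that $0\le\phi\le1$ and $\phi=1$ on $[-1/4,1/4]^d$. In each cell let the edge be

$$t=\phi(z)(\alpha+\beta\cdot z),\qquad|\alpha|\le1/2,\quad|\beta|\le1/(4d),$$

and put $g=c_0$ elsewhere. For small $\mu$ all these edges belong to $\Sigma$, since $w_0\le C\mu h^\gamma$. For the same reason they belong to the class with any given smaller smoothness. The case $\gamma\le1$ therefore follows from the construction for $\gamma=3/2$. By Lemma 2, we may again replace $\mathcal U_n$ by $\mathcal P_n$.

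We give the parameters $(\alpha,\beta)$ of the cells i.i.d. priors. The observations in the cells are sufficient, and they are independent from cell to cell. In each cell the statistician chooses an action and receives a bounded payoff $W$, which depends on the action and on $(\alpha,\beta)$. Let $V_{\mathcal E}$ be the supremum of $EW$ for one cell under the design $\mathcal E$.

LEMMA 5. *Let $\mathcal E,\mathcal F$ be $\mathcal S_n,\mathcal P_n$ in either order, and let $|W|\le C$. Suppose that a one-cell procedure under $\mathcal F$ has $EW\ge V_{\mathcal E}+\Delta$ and $EW^2\le v$, where $0<\Delta\le v$. Then*

$$\delta(\mathcal E,\mathcal F)\ge1-\exp(-cK\Delta^2/v).$$

*Proof.* Take $s=c'\Delta/v$, with $c'\le1/4$ so small that $|sW|\le1/2$. Put $Z=\prod_{j=1}^K(1+sW_j)$, where $W_j$ is the payoff in cell $j$. Let $Q'$ be the joint law of parameters and actions when the given procedure is applied in every cell under $\mathcal F$. Let $Q$ be their law when it is applied to the data of $\mathcal E$, transformed by an arbitrary kernel.

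Given the data of $\mathcal E$ and the randomization, the parameters are independent, and each posterior depends only on the data of its own cell. Therefore $E_QZ\le(1+sV_{\mathcal E})^K$. Since $(1+x)^{-1}\le1-x+2x^2$ for $|x|\le1/2$, we also have

$$E_{Q'}Z^{-1}\le(1-sV_{\mathcal E}-s\Delta+2s^2v)^K.$$

It follows that

$$1-\|Q-Q'\|\le\int\sqrt{dQ\,dQ'}\le(E_QZ\;E_{Q'}Z^{-1})^{1/2}\le e^{-Ks\Delta/4}.$$

The worst-case error of the kernel is at least $\|Q-Q'\|$. ∎

To compare $V_{\mathcal P}$ and $V_{\mathcal S}$, change the pixels of a cell from stratified to Poisson one at a time. Let $V_{i,k}$ be the optimal mean payoff when pixel $i$ puts exactly $k$ uniform points in the cell, the earlier pixels are Poisson, and the later ones are stratified. Then

$$V_{\mathcal P}-V_{\mathcal S}=\sum_{i=1}^{q^d}\Big\{\sum_{k\ge0}e^{-p}\frac{p^k}{k!}V_{i,k}-(1-p)V_{i,0}-pV_{i,1}\Big\}. \tag{6.1}$$

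*Proof of Theorem 3(i).* Let $\beta=0$, and let $\alpha=\pm1/2$ with equal probabilities. The payoff is $1$ for guessing $\alpha$ correctly and $-1$ otherwise. Only points with $|t|<\phi(z)/2$ are informative. With $k$ such points, the optimal payoff is $\tau_k=\|P_0^{\otimes k}-P_1^{\otimes k}\|$. Coupling the coordinates separately shows that $\tau_2\le2\tau_1-\tau_1^2$.

Let $f_i$ be the probability that a point of the cell in pixel $i$ is informative. For central pixels $f_i=1/2$. The other pixels put no point in the cell with probability at least $1-\mu$. Hence

$$V_{i,2}-2V_{i,1}+V_{i,0}\le-f_i^2\tau_1^2+C\mu .$$

The $i$th term of (6.1) is $p^2/2$ times this second difference, plus $O(p^3)$. For a small fixed $\mu$ we get $V_{\mathcal S}-V_{\mathcal P}\ge c\theta^d$. Lemma 5 with $v=1$ gives

$$\delta(\mathcal P_n,\mathcal S_n)\ge1-\exp(-cK\theta^{2d}),$$

and (3.3) completes the proof. ∎

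For parts (ii) and (iii), let $(\alpha,\beta)$ be uniform on its box. The statistician may abstain and receive 0. Then all $V_{i,k}$ are nonnegative, and (6.1) implies

$$V_{\mathcal P}-V_{\mathcal S}\ge p^2\sum_i\big(\tfrac13V_{i,2}-V_{i,1}\big). \tag{6.2}$$

It is enough to consider *cautious* procedures, which abstain unless the posterior mean of their payoff is positive.

Suppose that the cell contains points $x_i=(z_i,t_i)$ with labels $y_i$, for $1\le i\le k$. Put $\lambda_i=\lambda(y_i)$ and $B=\prod_i\max(\lambda_i,1/\lambda_i)$. The posterior density $\pi$, relative to the prior, satisfies $1/B\le\pi\le B$.

Points with $|t_i|\ge\phi(z_i)$ do not affect $\pi$. For $x=(z,t)$ with $|t|<\phi(z)$, put

$$\alpha_x=t/\phi(z)-\beta\cdot z .$$

For fixed $\beta$, the density $\pi$ is a step function of $\alpha$. It is multiplied by $\lambda_i$ as $\alpha$ increases through $\alpha_{x_i}$. For $a>0$, the prior law of $\beta$ satisfies

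$$P(|\alpha_x-\alpha_{x'}|\le a)\le Ca/|x-x'|. \tag{6.3}$$

Indeed, $\alpha_x-\alpha_{x'}$ is an affine function of $\beta$. Since $\phi$ is Lipschitz, its largest coefficient in absolute value, counting the constant term, is at least $c|x-x'|$.

*Proof of Theorem 3(ii).* Here the statistician is rewarded for finding a narrow peak of the posterior. Fix a small $\mu$, and let $\theta\le a\le a_0$, where $a_0\le1/24$ is a small constant. The constants $c,C$ below do not depend on $a$ or $a_0$. An action is a point $x\in[-1/4,1/4]^N$, and

$$W=\psi\Big(\frac{\alpha-\alpha_x}{a}\Big)-a,\qquad\psi(v)=1\{|v|\le1\}-1\{1<|v|\le3\}.$$

The window $|\alpha-\alpha_x|\le3a$ lies within the range of $\alpha$ for every $\beta$.

If the window contains at most one jump of $\pi$, then $\pi$ is monotone there. The integral of the $\psi$ term against $\pi$ is then nonpositive. In every case this integral is at most $2aB$. By (6.3), the posterior mean payoff of any action is at most

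$$Ca^2B\sum_{i<j}|x_i-x_j|^{-1}-a .$$

Thus a cautious procedure acts only if $|x_i-x_j|\le Ck^2Ba$ for some $i\ne j$. When it acts, the posterior mean of $|W|$ is at most $7aB$.

Given the positions, each fixed moment of $B$ is at most $C^k$. Markov's inequality therefore gives

$$E(|W|\mid x_1,\dots,x_k)\le C^ka\sum_{i<j}\min\Big(1,\frac a{|x_i-x_j|}\Big)^{N+1}.$$

For any combination of Poisson and stratified pixels, the factorial moment density of order $l$ is at most $(\mu/2)^l$. Expand $C^k$ as the sum of $(C-1)^{|S|}$ over subsets $S$ of the points, and integrate. This gives $E|W|\le Ca^{N+1}$. The same bound holds when one further point is added at any fixed position. Consequently

$$V_{i,1}\le Ca^{d+2},\qquad EW^2\le Ca^{d+2}, \tag{6.4}$$

the second inequality holding for every cautious procedure under the Poisson design.

To bound $V_{i,2}$ from below for a central pixel, ignore all other pixels. With probability at least $ca$, its two points satisfy $|t_1|\le1/8$ and $a\le t_2-t_1\le3a/2$. In this case take the action $x=(z_1,(t_1+t_2)/2)$ if $\lambda_1\ge20$ and $\lambda_1\lambda_2\le1$. Abstain in all other cases. Under (3.1), the condition on the labels has positive $P_0\otimes P_0$ probability.

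We have $|\beta\cdot(z_2-z_1)|\le\theta/4\le a/4$. Hence the likelihood relative to $P_0\otimes P_0$ equals $\lambda_1$ on an interval of length at least $a/2$ inside $|\alpha-\alpha_x|\le a$. It is at most 1 elsewhere. Its integral against $W$ is at least $10a(1-a)-5a\ge4a$. Therefore $V_{i,2}\ge ca^2$.

For small $a_0$, inequalities (6.2) and (6.4) now give $V_{\mathcal P}-V_{\mathcal S}\ge c\theta^da^2$. Apply Lemma 5 to a nearly optimal cautious procedure, with $v=Ca^{d+2}$. We obtain

$$\delta(\mathcal S_n,\mathcal P_n)\ge1-\exp(-cK\theta^{2d}a^{2-d}).$$

The choices $a=a_0$ and $a=\theta$ give exponents of order $K\theta^{2d}$ and $K\theta^{d+2}$. The assertion follows from (3.3). ∎

*Proof of Theorem 3(iii).* Now the statistician is rewarded for finding two nearly maximal jumps of the posterior at almost the same horizontal position. Let $\Lambda=\operatorname{ess\,sup}\lambda>1$. Take $\mu=n^{-\epsilon}$ with a small fixed $\epsilon>0$, and put $k^*=\lceil1/\epsilon\rceil$.

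Under the Poisson design, and under the designs defining $V_{i,1}$, we have

$$P(k>k^*)\le\mu^{k^*}\le1/n\le\theta^N.$$

If $k\le k^*$, then $B\le B_0$ for a constant $B_0$.

An action consists of two points $x',x''\in[-1/4,1/4]^N$ with $|z'-z''|\le\theta$ and $t''-t'\ge1/8$. Its payoff is

$$W=\psi\Big(\frac{\alpha-\alpha_{x'}}\theta\Big)+\psi\Big(\frac{\alpha-\alpha_{x''}}\theta\Big),\qquad\psi=1_{[0,1]}-(\Lambda-\eta)1_{[-1,0)},$$

where $\eta=(\Lambda-1)/(4B_0^2)$.

Let $k\le k^*$ and fix $\beta$. Each term of $W$ is supported on a window of length $2\theta$. Its integral against $\pi$ is

- at most $-2\eta B_0\theta$ if the window contains no jump;
- at most $\eta B_0\theta$ if it contains at most one jump, since then $\pi(\alpha+\theta)\le\Lambda\pi(\alpha)$ on the left half of the window;
- at most $B_0\theta$ in every case.

Let $M$ be a large constant, and suppose that $|z_i-z_j|>3M\theta$ for all $i\ne j$. Then one of $x',x''$ is at distance more than $M\theta$ from every design point. Otherwise two design points, distinct because $t''-t'\ge1/8$, would have horizontal distance at most $(2M+1)\theta$.

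By (6.3), outside a set of $\beta$ of prior probability at most $C/M$, one window contains no jump and the other contains at most one. The posterior mean payoff is thus at most $\theta(-\eta B_0+C/M)$, which is negative for large $M$.

Hence, when $k\le k^*$, a cautious procedure acts only if two points have horizontal distance at most $3M\theta$. This event has probability at most $C\theta^d$, and on it the posterior mean of $|W|$ is at most $C\theta$. Adding the contribution of $k>k^*$, we get

$$V_{i,1}\le C\theta^N,\qquad EW^2\le C\theta^N,$$

the latter for every cautious procedure under the Poisson design.

On the other hand, consider two points in a central pixel, and ignore the other pixels. With probability bounded away from zero, they form an admissible action and both have $\lambda_i\ge\Lambda-\eta/2$. Take this action on that event. Each window then contains exactly one jump, at its centre, and the posterior mean payoff is at least $c\eta\theta$. So $V_{i,2}\ge c\theta$.

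By (6.2), $V_{\mathcal P}-V_{\mathcal S}\ge c\mu^2\theta^N$. Lemma 5 yields

$$\delta(\mathcal S_n,\mathcal P_n)\ge1-\exp(-c\,n^{-4\epsilon}K\theta^N).$$

If $\gamma<N$ and $\epsilon$ is small enough, this tends to 1 by (3.3). ∎

**7. Concluding Remarks.**

1. Under Gaussian noise, $\mathcal S_n$ and $\mathcal U_n$ are asymptotically equivalent if and only if $\gamma>\max(\gamma_1,\gamma_2)$. For planar images, under either (3.1) or (3.2), they are asymptotically equivalent if and only if $\gamma>2$.

2. The independent design is asymptotically strictly more informative in two situations: under (3.1) when $N\ge4$ and $\gamma_1<\gamma\le\gamma_2$, and under (3.2) when $N\ge3$ and $\gamma_1<\gamma<N$.

3. When a deficiency in Theorem 3 tends to 1, Markov's inequality applied to $Z$ and $Z^{-1}$ in Lemma 5 gives an explicit decision problem with zero-one loss. Its Bayes risk tends to 0 under one design and to 1 under the other.

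4. The lower bounds remain valid for every larger parameter set, for instance when the grey levels are unknown. The upper bounds are proved only for boundary fragments with known $P_0,P_1$.

5. Under (3.2) we have not determined the behaviour of $\delta(\mathcal S_n,\mathcal U_n)$ at the single value $\gamma=N$. Nor have we found its threshold for noise satisfying neither (3.1) nor (3.2).
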